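# The Price of Missing Data in Limiting the Spread of Misinformation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaign against misinformation is often launched before the latest adopters have been identified. We ask how many fewer nodes it saves than a fully informed campaign with the same budget. We assume that the network, its probabilities and all earlier rounds are known, and that the current state of each of the $n$ remaining nodes is observed independently with probability $q$. For the Campaign-Oblivious Independent Cascade Model, with ties won by the "good" campaign, we prove that the ratio between the two optima is $O(1/q^2+\log^2 n)$ for every directed network, delay and budget. Without observations the ratio can be linear in $n$. The bound is tight up to a factor $\log\log n$ when $n^{-1/7}\le q\le q_0$, for any fixed $q_0<1$. We also show that three of its assumptions are necessary. For every fixed $0<q<1$, the worst-case ratio becomes polynomial if the earlier rounds are only sampled, if the good campaign is always accepted, or if ties go to the "bad" campaign. In the last case it is exactly $\Theta(n^{(1-q)/(2-q)})$.

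**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory

**Keywords:** social networks, misinformation, competing campaigns, missing data, branching processes

## 1. INTRODUCTION

When a false report spreads through a social network, the users who matter most are those who have just accepted it, since they are about to pass it on. They are also the hardest to identify, since a record of their activity has had the least time to appear. Whoever plans a correction may have to choose its first adopters while most of these users are still unknown.

Budak, Agrawal and El Abbadi [3] formalized this choice as the *eventual influence limitation problem (EIL)*. They considered a version in which the state of a node is known only with some probability, and their experiments on a Facebook network tolerated about 90% missing data. They left open how to predict the newly activated nodes with accuracy guarantees. This raises a question that does not depend on any prediction algorithm: what is the missing information worth? We call the ratio between the best expected savings with complete data and with incomplete data the *price of missing data*.

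In this work, we determine this price up to a factor $\log\log n$ for the campaign-oblivious model of [3], when earlier rounds are on record and the latest round is sampled at a rate $q$ between $n^{-1/7}$ and any constant below 1. Observing one node in a hundred brings the worst-case price from linear down to polylogarithmic. The reason lies in the convention of [3] that good information wins ties. Under this convention, a node that could let the bad campaign overtake a seed is itself a useful seed.

The table summarizes the results. Each row after the first changes one assumption and holds for fixed $0<q<1$.

| Setting | Worst-case price | Theorem |
|---|---|---|
| Campaign-oblivious, good campaign wins ties, earlier rounds known | $O(q^{-2}+\log^2 n)$; $\Omega(q^{-2}+\log^2 n/\log\log n)$ for $n^{-1/7}\le q\le q_0<1$ | 4.1, 5.1 |
| Bad campaign wins ties | $\Theta(n^{(1-q)/(2-q)})$ | 6.1 |
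| Good campaign always accepted | at least $n^{1/3}/\mathrm{polylog}\,n$ | 6.2 |
| Earlier rounds only sampled | $\Omega(n^{(1-q)/17})$ | 6.3 |

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats the three variations, and Section 7 concludes.

## 2. RELATED WORK

Kempe et al. [8] analyzed influence maximization by flipping all edge coins in advance, and Bharathi et al. [2] extended this approach to competing campaigns. For influence limitation, the greedy guarantee of [3] was followed by faster sampling algorithms [11, 13]. Tong et al. [13] let the rumor win ties. Simpson et al. [11] corrected the description of the saved nodes given in [3] for high effectiveness, and we do not rely on that description. These algorithms take the starting set of the bad campaign as given.

The closest formulation to ours is that of Lin and Lui [9], in which each node is a seed of the competitor with a known probability. They approximate the best solution available under that uncertainty. Our benchmark is stronger, since it sees the outcome. Hoffmann and Caramanis [6] show that slightly noisy observations can make curing an epidemic drastically more expensive, in a model without a competing cascade. De Azevedo and Hennebelle [4] bound the adaptivity gap of influence maximization on directed graphs by $O(\log n/\log\log n)$. That gap measures the value of watching one's own cascades, and it does not involve an opponent. We know of no earlier nontrivial multiplicative bound on the price studied here.

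We borrow three ideas. Claim 3 is a form of the moment argument of Janson, Oleszkiewicz and Ruciński [7], as refined by Harel, Mousset and Samotij [5]. Replacing a correlated random set by an independent one with proportional marginals, as in Claim 5, is the idea behind the correlation gap [1]. Acting optimally for a sample from the posterior goes back to Thompson [12]. The branching process estimates in Claim 6 are classical and are proved only for completeness.

## 3. DIFFUSION WITH MISSING DATA

### 3.1 Diffusion Models

Two campaigns, a bad one $C$ and a limiting one $L$, spread in rounds on a directed graph. A node that adopts a campaign makes one attempt, in the next round, to pass it to each inactive out-neighbor. Attempts succeed independently, and adoption is permanent. If both campaigns succeed at a node in the same round, the node adopts $L$.

In the *Campaign-Oblivious Independent Cascade Model (COICM)*, an attempt on edge $(v,w)$ succeeds with probability $p_{v,w}$ for either campaign. In the *Multi-Campaign* model *(MCICM) with high effectiveness*, attempts of $L$ always succeed and those of $C$ succeed with probability $p_{C,v,w}$. Both models are from [3]. We use COICM unless stated otherwise.

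### 3.2 Problem Definition

Suppose that $C$ has spread for $r$ rounds and that its history through round $r-1$ is known. The nodes activated in that history have used their attempts, so we delete them. Let $N$ be the set of the $n\ge2$ remaining nodes. The set $\Xi$ of nodes activated in round $r$ contains each $y\in N$ independently, with a known probability $\rho_y$. Conversely, every vector $\rho$ arises from a single adversary with $r=1$. We write $\rho(U)=\sum_{y\in U}\rho_y$.

An independent random set $S$ contains each node with probability $q$. A planner sees $S$ and $S\cap\Xi$ and selects at most $k\ge1$ seeds. Seeds in $\Xi$ are wasted. The other seeds adopt $L$, and both campaigns continue. The number of *saved* nodes is the resulting reduction in the final size of $C$.

Let $V_q$ be the largest expected number of saved nodes over all planners. It is nondecreasing in $q$, since observations can be discarded. The price of missing data is $V_1/V_q$. We fix an optimal fully informed choice $A^*(\Xi)$, disjoint from $\Xi$.

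The price can be linear when $q=0$. Let $M$ hubs, each with $\rho=1-1/M$, point with probability 1 to the same $M$ followers, and let $k=1$. With constant probability some hub is active and another is not, and seeding the latter saves every follower. Thus $V_1=\Omega(M)$, whereas $V_0\le1$.

## 4. BOUNDING THE PRICE OF MISSING DATA

We first show that the savings of the informed planner are explained by the states of a small set of nodes. We then give two planners who exploit such a set without being told it.

### 4.1 Targets and Threats

Flip all edge coins in advance, and let $\omega$ be the graph of live edges. A *target* is a pair $i=(w,\omega)$ with weight $\mu_i=\Pr(\omega)>0$. Let $d_i(y)$ be the distance from $y$ to $w$ in $\omega$, and let $d_i(U)=\min_{y\in U}d_i(y)$. The expected savings are the expected total weight of the saved targets.

CLAIM 1. *A seed set $A$ saves $i$ exactly when $d_i(A\setminus\Xi)\le d_i(\Xi)<\infty$. If ties go to $C$, the first inequality is strict.*

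PROOF. By induction on $t$, the nodes activated after $t$ steps are those at distance $t$ from $A\cup\Xi$. Such a node adopts the favored campaign exactly when the starting set of that campaign is at distance $t$ from it. □

The *list* of $i$ consists of the nodes with finite $d_i$, in a fixed order of nondecreasing distance. It starts with $w$. A *threat* is a pair $\tau=(i,z)$ with $z\ne w$ on the list, and it has weight $\mu_i$. Let $B_\tau$ be the set of nodes before $z$. The threat *occurs* if $\Xi$ misses $B_\tau$ and contains $z$.

At most one threat of $i$ occurs, and $i$ can be saved only if one does. Let $m_i$ be the probability of this event, and put $m=\sum_i\mu_im_i$. Seeding $w$ saves $w$ whenever one of its threats occurs, so under either tie rule

$$V_1\le m\le nV_0\le nV_q. \tag{1}$$

For $x\ge1$, call $\tau$ *$x$-light* if $\prod_{y\in B_\tau\setminus\{w\}}(1-\rho_y)\ge1/x$. In that case $\rho(B_\tau\setminus\{w\})\le\ln x$.

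CLAIM 2. *The occurring threats that are not $x$-light have expected total weight at most $m/x$.*

PROOF. Let $\tau$ be the first threat of $i$ that is not $x$-light. If it or a later threat occurs, then $\Xi$ misses $B_\tau$ and hits the rest of the list. This has probability at most $(1-\rho_w)\,x^{-1}\Pr(\Xi\text{ contains a listed node other than }w)=m_i/x$. □

In the rest of this section, *light* means $n$-light.

### 4.2 Certificates

CLAIM 3. *Let $g$ be a positively weighted sum of indicators of events in a finite probability space, and let $\ell\ge1$ be an integer. With probability at least $1-e^{-\ell}$, there are fewer than $\ell$ of these events, all occurring, whose intersection $\mathcal I$ satisfies $g\le e\,\mathbb E[g\mid\mathcal I]$. The empty intersection is the whole space.*

PROOF. For a sequence of $\ell$ events, with repetition allowed, let $a_j$ be the weight of the $j$th and $\mathcal I_j$ the intersection of the first $j$. Summing over the sequences with $\Pr(\mathcal I_\ell)>0$, define

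$$Y=\sum\mathbf 1[\mathcal I_\ell]\prod_{j=1}^{\ell}\frac{a_j}{\mathbb E[g\mid\mathcal I_{j-1}]}.$$

The sum of $a_j\Pr(\mathcal I_j)$ over the $j$th event equals $\Pr(\mathcal I_{j-1})\,\mathbb E[g\mid\mathcal I_{j-1}]$. Summing from the last event to the first therefore gives $\mathbb EY\le1$. At an outcome where the conclusion fails, every denominator in an occurring sequence is less than $g/e$, so $Y>e^\ell$. Markov's inequality completes the proof. □

Let $g_A(U)$ be the total weight of the light threats $(i,z)$ that occur when $\Xi=U$ and satisfy $d_i(A)\le d_i(z)$. Put $\ell=\lceil(k+1)\ln(n+1)\rceil$. A *certificate* for an outcome $\Xi$ is a triple $(A,F,P)$ with

$$A=A^*(\Xi)\subseteq F,\qquad F\cap\Xi=\emptyset,\qquad P\subseteq\Xi,\qquad\rho(F\setminus A)\le\ell(1+\ln n).$$

Its *value* is $h=\mathbb E_X\,g_A((X\setminus F)\cup P)$, where $X$ is an independent copy of $\Xi$.

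CLAIM 4. *Certificates can be chosen for all outcomes so that $V_1\le e\,\mathbb Eh+2V_q$.*

PROOF. By Claim 2 and (1), $\mathbb E\,g_{A^*}(\Xi)\ge V_1-V_q$. Call an outcome *exceptional* if it has no certificate with $g_{A^*}(\Xi)\le eh$. For these outcomes we use $(A^*,A^*,\emptyset)$.

Fix a light threat $\tau$ and a set $A$ with $|A|\le k$. Apply Claim 3 to $g_A$, conditioned on $\tau$ occurring and on $A\cap\Xi=\emptyset$. Together with fewer than $\ell$ further light threats, these conditions say that $\Xi$ misses a set $F$ and contains a set $P$. Here $F$ is the union of $A$ and at most $\ell$ sets $B_{\tau'}$, each with $\rho(B_{\tau'})\le1+\ln n$. The conditional law of $\Xi$ is then that of $(X\setminus F)\cup P$.

Hence, given that $\tau$ occurs, the outcome is exceptional with $A^*=A$ with probability at most $e^{-\ell}$. There are at most $(n+1)^k$ sets $A$, so it is exceptional with probability at most $1/n$. Summing over $\tau$, exceptional outcomes contribute at most $m/n\le V_q$ to $\mathbb E\,g_{A^*}(\Xi)$. □

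### 4.3 Two Planners

The first planner imitates a random set that may be too large and may contain active nodes. Say that a set $Q$ *secures* $i$ if it meets the list of $i$ and its first node $v$ on that list satisfies two conditions: $d_i(v)\le d_i(\Xi)$, and some node of $\Xi$ comes after $v$ on the list. We allow $v\in\Xi$.

CLAIM 5. *Let $Q$ be a random set independent of $\Xi$, with $s_y=\Pr(y\in Q)\le1-\rho_y$ and $\sum_ys_y\le\sigma$. With $\theta=\min(q,k/\sigma)$,*

$$V_q\ge\frac\theta4\sum_i\mu_i\Pr(Q\text{ secures }i).$$

PROOF. The planner puts each $y\in S\setminus\Xi$ into a set $R$ independently, with probability $\theta s_y/(q(1-\rho_y))\le1$. If $|R|>k$, it seeds a uniformly random $k$-subset of $R$, and otherwise it seeds $R$. The sets $R$ and $\Xi$ are disjoint, membership in them is independent across nodes, and $\Pr(y\in R)=\theta s_y$.

Let $y_1,y_2,\dots$ be the list of $i$. Let $\mathcal C_j$ be the event that $R$ misses $y_1,\dots,y_{j-1}$ and that no node of $\Xi$ is strictly closer than $y_j$. Let $\mathcal T_j$ be the event that $\Xi$ contains a node after $y_j$. These events depend on the nodes before and after $y_j$, respectively. Thus

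$$\alpha:=\Pr(R\text{ secures }i)=\theta\sum_js_{y_j}\Pr(\mathcal C_j)\Pr(\mathcal T_j).$$

Suppose that $Q$ secures $i$ with first node $y_j$. If $R$ contains an earlier node, then $R$ also secures $i$. Otherwise $\mathcal C_j$ and $\mathcal T_j$ hold. Taking $Q$ independent of $(R,\Xi)$, we obtain $\Pr(Q\text{ secures }i)\le\alpha+\alpha/\theta\le2\alpha/\theta$.

Now condition on $R$ securing $i$ with first node $y_j$. Membership of a node in $R$ cannot make $\mathcal T_j$ more likely, so the number $u$ of other members of $R$ has conditional mean at most $\theta\sigma\le k$. By convexity, $y_j$ is seeded with probability at least $\mathbb E[k/(k+u)]\ge1/2$. In that case $i$ is saved, by Claim 1. The planner therefore saves $i$ with probability at least $\alpha/2$. □

The second planner *resamples at rate* $q'\le q$. It thins $S$ to a sample $S'$ of rate $q'$, forms $\Xi'$ by keeping the true states on $S'$ and redrawing all others, and seeds $A^*(\Xi')$. By symmetry, we may generate this experiment from independent $\Xi'$, $S'$ and $X$, by setting

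$$\Xi=(\Xi'\cap S')\cup(X\setminus S'). \tag{2}$$

### 4.4 The Upper Bound

THEOREM 4.1. *In COICM with ties won by $L$ and earlier rounds known, $V_1=O(q^{-2}+\log^2n)\,V_q$ for every network, every $\rho$, every $k$ and every $q\in(0,1]$. The implied constant is absolute.*

PROOF. Let $\Xi',X,X'$ be independent copies of $\Xi$, and let $(A,F,P)$ be the certificate of $\Xi'$. For $i=(w,\omega)$, let $\mathcal G_i$ be the event that a threat of $i$ contributes to $g_A((X\setminus F)\cup P)$. Given $\Xi'$, this event depends only on $X\setminus F$. Let $c_i$ be its conditional probability, so that $h=\sum_i\mu_ic_i$.

Let $B_i=\{y:d_i(y)<d_i(A)\}$, and let $F_i$ be the nodes of $F$ on the list of $i$, in list order. On $\mathcal G_i$, the set $X\setminus F$ misses $B_\tau\supseteq B_i$, where $\tau$ is the contributing threat. Given $\Xi'$, we divide the targets with $c_i>0$ into three classes.

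*1. Crowded targets.* Let $\bar B_i$ be the largest set $B_\tau\setminus\{w\}$ over the light threats of $i$. Put $K=|\Xi'\cap\bar B_i|$ and $t=\lceil3\ln n\rceil$, and call $i$ crowded if $K>t$.

Since $\rho(\bar B_i)\le\ln n$, we have $\Pr(K\ge t)\le2^{-t}\,\mathbb E2^K\le n2^{-t}\le1/n$. Conditioning on the first node of $\Xi'$ in $\bar B_i$ gives $\Pr(K>t)\le\Pr(K\ge1)/n$. Also, $\mathcal G_i$ requires $w\notin X\setminus F$, so $c_i\le\mathbf 1[w\notin\Xi']+1-\rho_w$. The count $K$ is independent of the state of $w$, and therefore

$$\mathbb E\big[c_i\mathbf 1[K>t]\big]\le2(1-\rho_w)\Pr(K\ge1)/n\le2m_i/n.$$

By (1), this class contributes at most $2V_q$ to $\mathbb Eh$.

*2. Targets for which $F_i$ can be cut into an initial and a final part, each hit by $X$ with probability at least $1/4$.* Put $Q=A\cup(F\cap X')$, and let $X$ play the role of $\Xi$. As $Q$ misses $\Xi'$, Claim 5 applies with $\sigma=k+\ell(1+\ln n)$.

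Let $y$ end the shortest initial part of $F_i$ that is hit with probability at least $1/4$. Given $\Xi'$, consider four independent events:

- $\mathcal G_i$ holds;
- $X'$ hits $F_i$ at or before $y$;
- $X$ misses $F_i$ before $y$;
- $X$ hits $F_i$ after $y$.

They hold together with probability at least $c_i\cdot\frac14\cdot\frac34\cdot\frac14$. In that case the first node $v$ of $Q$ on the list is at or before $y$, and $d_i(v)\le d_i(A)$. No node of $X$ is strictly closer than $v$, and $X$ has a node after $v$, so $Q$ secures $i$. By Claim 5, this class contributes at most $86V_q/\theta$.

*3. The remaining targets.* Here $F_i$ is nonempty, since it contains a seed. It has a node $y$ such that $X$ misses $F_i\setminus\{y\}$ with probability at least $1/2$. Indeed, take $y$ as in class 2, or arbitrarily if no initial part qualifies. The parts before and after $y$ are each hit with probability less than $1/4$.

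We resample at rate $q'=\min(q,1/(2t+2))$ and use (2). With probability at least $c_i/2$, the event $\mathcal G_i$ holds and $X$ misses $F_i\setminus\{y\}$. Fix such an $X$, and let $(i,z)$ be the contributing threat. Require that

- $y\in S'$;
- $z\in S'$ if $z\in\Xi'$, and $z\notin S'$ otherwise;
- $S'$ misses $\Xi'\cap B_i$.

These conditions concern distinct nodes, because $y\in F$, $z\notin F\cup B_i$ and $y\notin\Xi'$. The target is not crowded, so $|\Xi'\cap B_i|\le t+1$. The conditions therefore hold with probability at least $q'^2(1-q')^{t+1}\ge q'^2/2$.

When they hold, (2) shows that $\Xi$ misses $F_i\cup B_i$. It also contains $z$, since $z\notin\Xi'$ implies $z\notin P$ and hence $z\in X$. Thus $A$ saves $i$, and this class contributes at most $4V_q/q'^2$.

Adding the three bounds and applying Claim 4,

$$V_1\le\big(2+e\,(2+86/\theta+4/q'^2)\big)V_q.$$

Finally, $1/\theta=O(1/q+\log^2n)$ and $1/q'^2=O(1/q^2+\log^2n)$. □

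### 4.5 A Greedy Solution

The planners above serve only the analysis. By Claim 1, the expected savings given the observation are an average of coverage functions, and so are monotone and submodular. They can be estimated by drawing the unobserved states and the live edges independently. The standard analysis of hill climbing [8, 10] then gives expected savings of at least $(1-1/e)V_q-\delta$ in time polynomial in $n$ and $1/\delta$. Up to the additive $\delta$, greedy selection thus attains the guarantee of Theorem 4.1 without predicting $\Xi$.

## 5. TIGHTNESS OF THE BOUND

All lower bounds in this paper use $k=1$. Unspecified values of $\rho$ are 0, and networks are padded to $n$ nodes with isolated nodes.

### 5.1 Gates and Branching Processes

Fix $q<1$, and set

$$J=\left\lceil\frac{40\ln n}{1-q}\right\rceil,\qquad b=\left\lceil(360\ln n)^{2/(1-q)}\right\rceil.$$

A *gate* is a set of $J$ *guards*, each with $\rho=1-b^{-1/J}$. It is *open* if it misses $\Xi$, which has probability $1/b$.

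We arrange at most $n$ *junctions* in layers $0,\dots,D$. Each junction outside layer $D$ has $b$ children in the next layer, and each junction outside layer 0 has its own gate. A path is open if all gates after its first junction are open. Let $Z_v$ be the number of open paths from $v$ to layer $D$.

Let $\mathcal D_j(v)$ be the set of descendants of $v$ that lie $j$ layers below it. The arrangement has *width $W$* if $|\mathcal D_j(v)|=\min(b^j,W)$ and all members of $\mathcal D_j(v)$ have equally many parents in $\mathcal D_{j-1}(v)$. A forest has infinite width.

CLAIM 6. *Let $G_t$ be the size of generation $t\ge1$ in a branching process with one ancestor and $\mathrm{Bin}(b,1/b)$ offspring. Then $\Pr(G_t>0)\le12/t$ and $\Pr(G_t\ge t/4)\ge1/(1600t)$.*

PROOF. The survival probabilities satisfy $u_{t+1}=1-(1-u_t/b)^b\le u_t-u_t^2/4+u_t^3/6\le u_t-u_t^2/12$. Hence $1/u_{t+1}\ge1/u_t+1/12$, which gives the first bound.

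Differentiating the iterated generating function gives $\mathbb EG_t=1$, $\mathbb EG_t^2=1+(1-1/b)t\ge t/2$ and $\mathbb EG_t^3\le(3t^2+5t+2)/2\le5t^2$. Therefore $\mathbb E[G_t^2;\,G_t\ge t/4]\ge t/4$. Hölder's inequality bounds the left side by $(5t^2)^{2/3}\Pr(G_t\ge t/4)^{1/3}$, which gives the second bound. □

CLAIM 7. *If the width is $W\ge bD^2$, then with probability at least $1-2/n^2$ every junction satisfies $\mathbb E[Z_v\mid\text{observation}]\le2$.*

PROOF. Let $\xi_x$ be the posterior probability that the gate of $x$ is open. These variables are independent and have mean $1/b$. By Chernoff's bound, except with probability $n^{-4}$, every gate has at least $(1-q)J/2$ unobserved guards. In that case all $\xi_x\le\beta:=1/(360\ln n)$.

Put $\xi'_x=\min(\xi_x,\beta)$. Define $\zeta=1$ on layer $D$ and $\zeta_v=\sum_{x\text{ child of }v}\xi'_x\zeta_x$ elsewhere. Outside the event just excluded, $\zeta_v$ is the posterior mean of $Z_v$. Let $Y_j$ be the average of $\zeta$ over $\mathcal D_j=\mathcal D_j(v)$. Then

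$$Y_{j-1}=\frac b{|\mathcal D_j|}\sum_{x\in\mathcal D_j}\xi'_x\zeta_x.$$

Condition on the layers below $\mathcal D_j$, and suppose that $\zeta\le2$ on $\mathcal D_j$. The summands are independent and lie in $[0,2\beta b/|\mathcal D_j|]$, and their sum has mean at most $Y_j\le2$. With $\delta_j=\frac13\sqrt{b/|\mathcal D_j|}$, Bernstein's inequality gives

$$\Pr(Y_{j-1}>Y_j+\delta_j)\le e^{-1/(90\beta)}=n^{-4}.$$

Exclude these events for the at most $n^2$ pairs $(v,j)$. Since $\sum_j\delta_j\le\frac13(2+D\sqrt{b/W})\le1$, induction upward from layer $D$ gives $\zeta_v=Y_0\le2$. □

### 5.2 The Lower Bound

THEOREM 5.1. *Fix $q_0<1$. For all large $n$ and all $q\in[n^{-1/7},q_0]$, some instance in the setting of Theorem 4.1 has price $\Omega(q^{-2}+\log^2n/\log\log n)$. The constant depends only on $q_0$.*

PROOF. We give one instance for each term. All edges have probability 1.

*The term $q^{-2}$.* Let $M=\lceil q^{-2}\rceil$. Take $M$ triggers with $\rho=1/M$. Each points to $M$ private hubs with $\rho=1-1/M$, and each hub points to $M$ private followers. This uses at most $3M^3\le n$ nodes.

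Seeding a hub saves $M+1$ nodes if it is inactive and its trigger is active, and saves none otherwise. Any other seed saves at most one node. A suitable hub exists with probability at least $(1-1/e)^2$, so $V_1=\Omega(M)$. A hub is suitable with posterior probability at most $1/M$, unless both required states have been observed. The expected number of hubs for which this happens is $q^2$. Hence $V_q\le2+(M+1)q^2\le5$.

*The logarithmic term.* By monotonicity we may take $q=q_0$. Let $D=16\cdot2^K-15$, where $K$ is the largest integer for which $b^D\le n^{1/4}$. Then $2^K=\Theta(\log n/\log\log n)$.

Take $\lceil n^{1/4}\rceil$ complete $b$-ary trees of junctions, of depth $D$. A parent reaches each child through a private relay node, and the guards of the child point directly to the child. Each leaf points to $T=4b^D$ private followers. A source with $\rho=1$ points to every root. There are $O(n^{3/4})$ nodes.

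An active guard is closer to its junction than the parent of that junction is. A seed at a junction $v$ therefore saves exactly $TZ_v$ followers, and a seed at its relay or at one of its guards saves no more followers than that. A seed at a follower saves at most one. No seed saves more than $T$ junctions and relays. By Claim 7, $V_q\le3T+2/n\le4T$.

For a root $v$, the variable $Z_v$ is distributed as $G_D$. By Claim 6, any $s$ individuals have at least $4s$ descendants $16s$ generations later with probability at least $\gamma=1-e^{-1/25600}$. Put

$$a=\left\lfloor\frac{\ln n}{8\cdot2^K\ln(1/\gamma)}\right\rfloor=\Theta(\log\log n).$$

The first generation has at least $a$ members with probability at least $b^{-a}\ge n^{-1/8}$. For $j=0,\dots,K-1$, split $a4^j$ individuals into $a2^j$ groups of size $2^j$. With probability at least $\gamma^{a2^j}$, every group quadruples over the next $16\cdot2^j$ generations. These stages end at generation $D$, so

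$$\Pr(G_D\ge a4^K)\ge n^{-1/8}\gamma^{a2^K}\ge n^{-1/4}.$$

With probability at least $1-1/e$, some root has $Z_v\ge a4^K=\Theta(\log^2n/\log\log n)$. The informed planner seeds that root. □

## 6. VARIATIONS WITH A POLYNOMIAL PRICE

### 6.1 Ties Won by the Bad Campaign

THEOREM 6.1. *In COICM with ties won by $C$ and earlier rounds known, $V_1\le(1+q^{-2})\,n^{(1-q)/(2-q)}V_q$ for every instance and every $q\in(0,1]$. For fixed $0<q<1$, this is tight up to a constant factor.*

PROOF. Put $x=n^{1/(2-q)}$ and resample at rate $q$. Suppose that $A^*(\Xi')$ saves $i=(w,\omega)$ under $\Xi'$, and that the occurring threat $\tau=(i,z)$ is $x$-light. By (2), $\tau$ also occurs under $\Xi$ with probability at least

$$q^2\prod_{y\in B_\tau\setminus\{w\}}\big(1-(1-q)\rho_y\big)\ge q^2x^{-(1-q)}.$$

Here $q^2$ accounts for $w,z\in S'$, and we used $1-(1-q)\rho\ge(1-\rho)^{1-q}$. The closest seed lies in $B_\tau$, so it is then inactive and saves $i$. Claim 2 and (1) give $V_q\ge q^2x^{-(1-q)}(V_1-nV_q/x)$, which rearranges to the stated bound.

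For tightness, take $M$ groups. In each, a hub points to a relay, which points to $T=\lfloor M^{1-q}\rfloor$ followers. The group also has $J'=\lceil\ln^3M\rceil$ guards with $\rho=1-M^{-1/J'}$, each pointing to all its followers. A source with $\rho=1$ points to all hubs, and all edges have probability 1. Thus $n=\Theta(M^{2-q})$.

A group is open if it has no active guard, which has probability $1/M$. Hence $V_1\ge(1-1/e)T$. In a group that is not open, any seed saves at most two nodes. By Hoeffding's inequality, except with probability $1/M$, every group has at least $(1-q-1/\ln M)J'$ unobserved guards. Each group is then open with posterior probability at most $eM^{-(1-q)}$. Therefore $V_q\le2+e+T/M\le6$. □

The same network shows why Section 4.5 averages over the missing data. Let $L$ win ties again, so that seeding a relay always saves $T+1$ nodes. The single most likely completion of the data declares all unobserved guards inactive. It contains an open group except with probability $(1-M^{-q})^M\le\exp(-M^{1-q})$. The best seed for that completion is then a hub, which appears to save $T+2$ nodes but saves $O(1)$ in expectation. Optimizing for the most likely completion can thus lose a polynomial factor even where Theorem 4.1 applies.

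### 6.2 High Effectiveness

THEOREM 6.2. *Fix $q<1$. In MCICM with high effectiveness, with ties won by $L$ and earlier rounds known, the price can be at least $n^{1/3}/(\log n)^{O(1)}$. The exponent of the logarithm depends on $q$.*

PROOF. Let $W=b^t$ be the smallest power of $b$ with $W\ge200b^2(D+1)^2$. The junctions in each of the layers $0,\dots,D$ are the strings of length $t$ over $b$ symbols. The children of a string are obtained by deleting its first symbol and appending any symbol. This arrangement has width $W$.

The guards of a junction form a directed path leading into it, and its parents point to the first guard. All these edges have $p_C=0$. Put $T=(J+1)D$. Each junction in layer $D$ points to $T$ private followers, and is reached from a source with $\rho=1$ by a private path with $T$ internal nodes. These edges have $p_C=1$. There are $O(D^3b^3J)$ nodes, so we can take $D=n^{1/3}/(\log n)^{O(1)}$.

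Let $Z'_v\le Z_v$ be the number of distinct endpoints of the open paths from $v$ to layer $D$. Campaign $L$ arrives at those endpoints before $C$, so seeding $v$ saves $(T+1)Z'_v$ nodes. Seeding a guard of $v$ saves no more, and any other seed saves at most $2T+1$. Claim 7 gives $V_q=O(T)$. It remains to show that $\max_vZ'_v=\Omega(D)$ with constant probability.

Paths from layer 0 to layer $D$ correspond to strings of length $t+D$. The number $\Pi$ of open ones has mean $W$. Two paths that share $c$ junctions are both open with probability at most $b^{c-2D}$. Each maximal interval $I$ on which their strings agree, with $|I|\ge t$, contributes a factor $b^{|I|}\cdot b/W$ to $b^c$.

There are at most $(D+1)^2$ intervals of length at least $t$. Two random strings agree on a given family of disjoint intervals with probability $\prod b^{-|I|}$. Summing over families,

$$\mathbb E\Pi^2\le W^2(1+b/W)^{(D+1)^2}\le e^{1/200}W^2.$$

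For distinct paths with the same endpoints, the family contains an initial interval and a different final interval. The expected number of ordered pairs of such paths, both open, is therefore at most

$$W^2(D+1)^2(b/W)^2e^{1/200}\le e^{1/200}W/200.$$

By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have $\Pi\ge W/2$ and at most $W/4$ such pairs. In that case $\sum_vZ'_v\ge W/4$, where the sum is over layer 0.

The number of junctions reached from $v$ in successive layers is stochastically dominated by the process of Claim 6. With probability at least $3/4$, therefore, at most $48W/D$ terms of this sum are nonzero. With probability at least $0.65$, some term is at least $D/192$. □

### 6.3 Missing Data in Earlier Rounds

Budak et al. [3] found in experiments that knowing only the newly activated nodes was almost as good as knowing everything, and asked whether this generalizes. In the worst case it does not. In this subsection the history is not given, and $n$ counts all nodes.

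THEOREM 6.3. *Suppose that the planner knows the adversary, the delay and $\Xi$, and sees the state and activation time of each node independently with probability $q<1$. In either diffusion model, the price relative to a planner who sees all states can be $\Omega(n^{(1-q)/17})$.*

PROOF. For an integer $s$, take $2^s$ chains. Each is a path $x_1,\dots,x_s$ leading to a hub with $4^s-1$ followers. The edges leaving the nodes $x_j$ have probability $1/2$, and those leaving the hub have probability 1. The adversary points to every $x_j$ with probability $1/2$. It also reaches a node $z$ by a path of $s+3$ edges of probability 1, and $z$ points with probability 1 to every $x_1$. These are the probabilities for $C$, and $n=O(8^s)$.

Let the delay be $s+3$. By then the first wave in the chains has ended, so $\Xi=\{z\}$. Call a chain *clean* if the adversary activated none of its nodes, which has probability $2^{-s}$. In a clean chain, seeding $x_1$ saves between $2^s$ and $2^s+2$ nodes in expectation, and no seed saves more. In any other chain the second wave is blocked, and a seed saves at most 2 in expectation. Hence $V_1\ge(1-1/e)2^s$.

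Suppose that $u$ of the nodes $x_j$ of a chain are unobserved. The whole observed part is inactive if the adversary activates no observed $x_j$, and no unobserved $x_j$ is both activated by the adversary and successful on its outgoing edge. This has probability $2^{-(s-u)}(3/4)^u$. The posterior probability that the chain is clean is therefore at most $(2/3)^u$.

If $u\ge(1-q)s/2$, this is at most $e^{-(1-q)s/8}$. By Chernoff's bound, the posterior probabilities of the remaining chains have expected sum at most $2^s\cdot2^{-s}e^{-(1-q)s/8}$. Thus $V_q\le2+2^{s+1}e^{-(1-q)s/8}$, and the price is $\Omega(e^{(1-q)s/8})$. Since $8\ln8<17$, the theorem follows. □

## 7. CONCLUSION

We studied how much a limiting campaign loses by not knowing who has just adopted the misinformation. When the two campaigns are equally contagious, the good one wins ties and earlier rounds are on record, sampling the latest round at rate $q$ costs a factor $O(q^{-2}+\log^2n)$. Greedy selection achieves this guarantee, up to an arbitrarily small additive error, without predicting the missing states. Changing any one of the three assumptions makes the worst-case price polynomial for fixed $0<q<1$.

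A factor $\log\log n$ remains between Theorems 4.1 and 5.1, and we do not claim that the exponents in Theorems 6.2 and 6.3 are optimal. Our lower bounds use specially built directed networks, so they do not contradict the experiments of [3]. The price on undirected networks with a single edge probability remains open.
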